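# Fractional problems at the rate of convex path-following: an asymptotic bound and a parallel bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear-fractional problem $\min\{t\mid tB(x)-A(x)\in H,\ B(x)\in K,\ x\in G\}$ on a bounded domain. We assume that a strictly feasible point is given and that $B$ is interior to the cone $K$ at some optimal solution. Let $\vartheta_H,\vartheta_K,\vartheta_G$ be the parameters of self-concordant barriers for the constraints, $\vartheta$ their sum, and $\Theta$ a condition number of the denominator $B$. After initial centering, Nemirovski's method of analytic centers reaches relative accuracy $\varepsilon$ in $O(\sqrt{\vartheta(\vartheta_H+\vartheta_K)}\ln(1+\Theta/\varepsilon))$ Newton steps. We show that a reweighted method needs $O(\sqrt\vartheta\ln(2/\varepsilon))$ steps, as in the convex case, plus a term $O(\sqrt\vartheta\,\vartheta_K\ln\Theta)$ independent of $\varepsilon$. A second method needs $O(\sqrt\vartheta L)$ successive steps, $L=\ln(\vartheta\Theta/\varepsilon)$, with no additional term or factor, provided that $O(L^4)$ Newton systems can be solved simultaneously. Whether the second bound holds with one system per step is left open.

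*Keywords:* Fractional programming; Generalized eigenvalue problem; Analytic centers; Parallel complexity

## 1. Introduction

The subject of this paper is the problem

$$(\mathrm P)\qquad \min\{t\mid tB(x)-A(x)\in H,\ B(x)\in K,\ x\in G\},$$

with the following data:

- affine mappings $B,A:\mathbb R^n\to\mathbb R^m$ with linear parts $\beta,\alpha$;
- a closed convex domain $H\subset\mathbb R^m$ containing no line, and a closed convex cone $K$ with nonempty interior such that $H+K=H$;
- a closed convex domain $G\subset\mathbb R^n$.

**Example 1** (*Convex problems*). With $H=K=\mathbb R_+$ and $B\equiv1$, we minimize an affine function over $G$.

**Example 2** (*Several ratios*). With $H=K=\mathbb R^m_+$, we minimize the largest of $m$ ratios $A_i(x)/B_i(x)$. The von Neumann growth model is of this form.

**Example 3** (*Generalized eigenvalues*). If $H=K$ is the cone of positive semidefinite matrices, we minimize the largest eigenvalue of a symmetric pencil. For applications see [1,13].

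Let $\vartheta_H,\vartheta_K,\vartheta_G$ be the parameters of barriers for the three constraints, and let $\vartheta$ be their sum. In the convex case, path-following gains a digit of accuracy in $O(\sqrt\vartheta)$ Newton steps [10,14]. Freund and Jarre [4] obtained a rate of this order for a single ratio.

For general denominators the known rates are worse. Boyd and El Ghaoui [1] applied the method of analytic centers to Example 3. Its polynomiality was proved by Ye [15] for the growth model, by Freund and Jarre [5] for Example 2, and by Nemirovski [6] in general. A projective method was given in [11]. The result closest to ours is [7, Theorem 14]: the main phase of a long-step method of centers reaches relative accuracy $\varepsilon$ in

$$O(1)\sqrt{\vartheta(\vartheta_H+\vartheta_K)}\,\ln(1+\Theta/\varepsilon)\tag{1}$$

steps. Here $\Theta$ measures how much smaller $B$ is at the solution than at the starting center, and $O(1)$ always denotes an absolute constant. In Examples 2 and 3, with $\vartheta_H$ of order $\vartheta$, the bound (1) is linear in $\vartheta$. The usual alternative is bisection in $t$ (see, e.g., [13]). It solves $O(L)$ convex problems, $L=\ln(\vartheta\Theta/\varepsilon)$, for a total of $O(\sqrt\vartheta L^2)$ steps.

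We recover the convex bound in two senses. As in [7], we assume that the domain is bounded, that a strictly feasible point is known, and that $B(x^*)\in\operatorname{int}K$ for an optimal $x^*$. The counts below omit an initial centering phase, whose cost is of the same order as in [7].

*The asymptotic bound* (Theorem 11). Give the barrier for the constraint $B(x)\in K$ the weight $\vartheta$, and choose the steps according to the local speed of the path. Then the method of centers needs at most

$$O(1)\big[\sqrt\vartheta\,\ln(2/\varepsilon)+\sqrt\vartheta\,\vartheta_K\ln\Theta\big]\tag{2}$$

Newton steps. The coefficient of $\ln(1/\varepsilon)$ is thus $O(\sqrt\vartheta)$. It carries no logarithmic factor and does not depend on the conditioning. Another choice of the weight gives (1) with $\vartheta_H$ deleted.

*The parallel bound* (Theorem 15). A second method reaches accuracy $\varepsilon$ in

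$$O(1)\sqrt\vartheta\,\ln(\vartheta\Theta/\varepsilon)\tag{3}$$

successive Newton steps, for all values of $\vartheta_H,\vartheta_K,\Theta,\varepsilon$. It solves $O(L^4)$ Newton systems at a time. For comparison, replacing bisection by $p$-section on $p$ processors saves only a factor $\ln p$.

We do not obtain (3) in general for a sequential method. Bisection can be cheaper than our first method when $\vartheta_K\ln\Theta$ is large compared with $L$. Our second method can do more total work than bisection.

Several tools are borrowed. Weighted barriers, Lemma 7 and the convex combination in Proposition 10 come from [7]. Bounding the length of a central path by the Cauchy–Schwarz inequality is an idea of Nesterov and Nemirovski [12]; see also [9] for the role of this length. Lemma 5 is a variant of a result of Dvurechensky and Nesterov [3]. The auxiliary convex problems of Section 6 are normalized as in [2].

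Section 2 collects facts on self-concordance. Section 3 defines the path and the updating scheme, Section 4 states the main propositions, and Section 5 proves (2). Section 6 proves (3). The proofs of the propositions are in the Appendix.

## 2. Self-concordant functions and barriers

Let $F$ be a convex $C^3$ function on an open convex set $Q$, and put $|h|_x=(h^TF''(x)h)^{1/2}$. The function is *strongly self-concordant* (s.s.-c.) if it tends to $\infty$ at the boundary of $Q$ and $|D^3F(x)[h,h,h]|\le2|h|_x^3$. It is a *$\nu$-self-concordant barrier* ($\nu$-s.-c.b., $\nu\ge1$) if, moreover, $|F'(x)^Th|\le\sqrt\nu\,|h|_x$.

The Newton decrement is $\lambda(F,x)=\sup\{F'(x)^Th\mid |h|_x\le1\}$. We fix $\kappa=0.04$ and call $x$ *close for $F$* if $\lambda(F,x)\le\kappa$. The following facts can be found in [10, Chapter 2] and [8, Chapter 4].

**P.0.** Affine substitutions and sums with coefficients $\ge1$ preserve both properties. Barrier parameters add with the same coefficients. The Hessian of a s.s.-c. function is nonsingular if $Q$ contains no line.

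**P.1.** Let $F$ be s.s.-c. and $r=|h|_x$. If $r<1$, then $x+h\in Q$ and, for all $h'$,

$$(1-r)|h'|_x\le|h'|_{x+h}\le\frac{|h'|_x}{1-r},\qquad |(F'(x+h)-F'(x))^Th'|\le\frac{r\,|h'|_x}{1-r}.$$

Whenever $x+h\in Q$, one has $(F'(x+h)-F'(x))^Th\ge r^2/(1+r)$.

**P.2.** Let $F$ be s.s.-c. with nonsingular Hessian. Then $F'(Q)$ is open and convex. If $\lambda=\lambda(F,x)<1$, then $F$ has a minimizer $\bar x$, and

$$|x-\bar x|_x\le\frac{\lambda}{1-\lambda},\qquad F(x)-F(\bar x)\le-\lambda-\ln(1-\lambda).$$

In this case a Newton step leads to a point with decrement at most $(\lambda/(1-\lambda))^2$. From any $x$, the damped Newton method finds a close point in $O(1)(1+F(x)-\min F)$ steps.

**P.3.** Let $F$ be a $\nu$-s.-c.b., $x\in Q$, $z\in\operatorname{cl}Q$ and $0<\xi\le1$. Then

$$F'(x)^T(z-x)\le\nu,\qquad F((1-\xi)z+\xi x)\le F(x)+\nu\ln(1/\xi).$$

Every recessive direction $h$ of $Q$ satisfies $|h|_x\le-F'(x)^Th$. In particular, $F$ does not increase along $h$.

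We need three consequences.

**Lemma 4.** *Let $F$ be a $\nu$-s.-c.b. and $x\in Q$.*

(i) *Let $z\in Q$, $\chi>0$ and $x-(z-x)/\chi\in\operatorname{cl}Q$; the last condition holds if $\chi\ge|z-x|_x$. Then $F(x)-F(z)\le\nu\ln(1+\chi)$ and $F'(x)^T(x-z)\le\nu\chi$.*

(ii) *Let $\nu\ge3$ and let $x$ be close for $F(\cdot)+c^T(\cdot)$. Then, for all $z\in\operatorname{cl}Q$,*

$$|z-x|_x\le3\nu+2\max\{0,c^T(z-x)\},\qquad c^T(x-z)\le1.5\nu.$$

**Proof.** Part (i) is immediate from P.3. For (ii), put $h=z-x$ and $r=|h|_x$. By P.3 and P.1,

$$2\nu\ge F'(x+h/2)^Th\ge F'(x)^Th+\frac{r^2}{2+r}\ge-c^Th-\kappa r+r-2.$$

This gives the first bound. If $c^Th\le0$, then $r\le3\nu$, and $-c^Th\le F'(x)^Th+\kappa r\le1.5\nu$. □

**Lemma 5.** *Let $F$ be s.s.-c. with nonsingular Hessian and minimizer $\bar x$. Suppose that $F(x)-F(\bar x)\le V$ and $F'(x)^T(x-\bar x)\le J$, where $V,J\ge1$. Starting at $x$, and without knowing $V$ or $J$, one can compute a close point in $O(1)\sqrt{V\ln(1+J)}$ Newton steps.*

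**Proof.** Let $c=F'(x)$. For $0\le\theta\le1$ define $x_\theta$ by $F'(x_\theta)=\theta c$, and let $\sigma(\theta)$ be the dual local norm of $c$ at $x_\theta$. The derivatives of $c^Tx_\theta$ and $F(x_\theta)$ are $\sigma^2$ and $\theta\sigma^2$. Therefore

$$\Big(\int_0^1\sigma\Big)^2\le\int_0^1(\theta+1/J)\sigma^2\,d\theta\int_0^1\frac{d\theta}{\theta+1/J}\le(V+1)\ln(1+J).$$

Start with $\theta=1$. Given a point $w$ close for $F(\cdot)-\theta c^T(\cdot)$, let $\sigma_w$ be the dual norm of $c$ at $w$. Decrease $\theta$ by $\kappa/\sigma_w$, stopping at $0$, and make one Newton step.

Throughout this change of $\theta$, the decrement at $w$ is at most $2\kappa$. By P.2 the new point is close, and by P.1 and P.2 we have $\sigma\ge0.9\sigma_w$ on the interval passed. Hence every step but the last accounts for at least $0.9\kappa$ of the integral of $\sigma$. □

**Lemma 6.** *Let $F$ be a $\nu$-s.-c.b. Let either $R$ be s.s.-c. and $\Omega\ge1$, or $R$ be linear and $\Omega>0$. Assume that $F+\Omega R$ has nonsingular Hessian, and let $\Omega'>\Omega$. A point close for $F+\Omega R$ can be converted into one close for $F+\Omega'R$ in $O(1)(1+\sqrt\nu\ln(\Omega'/\Omega))$ Newton steps.*

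**Proof.** Let $0\le\gamma\le\kappa/(2\sqrt\nu)$. The function $F+(1+\gamma)\Omega R$ equals $(1+\gamma)(F+\Omega R)-\gamma F$, and its Hessian dominates those of $F+\Omega R$ and $F$. Its decrement at the given point is therefore at most $(1+\gamma)\kappa+\gamma\sqrt\nu\le2\kappa$. One Newton step restores closeness, and we repeat. □

## 3. Path of analytic centers and basic updating scheme

### 3.1. Assumptions and notation

Write $u\preceq u'$ for $u'-u\in K$. Let $G_K=\{x\mid B(x)\in K\}$ and

$$Q_t=\{x\in\operatorname{int}G\mid B(x)\in\operatorname{int}K,\ tB(x)-A(x)\in\operatorname{int}H\}.$$

These sets increase with $t$. A pair $(t,x)$ with $x\in Q_t$ is *strictly feasible*. We assume the following.

**A.** The set $G\cap G_K$ is bounded, and a strictly feasible pair $(t_0,x^\#)$ is given.

**B.** We are given barriers $\Phi,F_K,F_G$ for $H,G_K,G$, with parameters $\vartheta_H,\vartheta_K,\vartheta_G$. We put $\vartheta=\vartheta_H+\vartheta_K+\vartheta_G\ge3$.

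**C.** Problem (P) has an optimal solution $(t^*,x^*)$ with $B(x^*)\in\operatorname{int}K$.

Assumption C is assumption (D) of [7]. The Legendre transformations of the barriers, which are required in [7], are not needed here.

An *$\varepsilon$-solution* is a feasible pair with $t-t^*\le\varepsilon(t_0-t^*)$. Let $\chi$ be the *asymmetry* of $x^\#$ in $Q_{t_0}$, that is, the least number $\ge1$ such that $x^\#-(x-x^\#)/\chi\in\operatorname{cl}Q_{t_0}$ for all $x\in Q_{t_0}$. If $t_0$ is chosen by the rule of [7, Section 6.2], then [7, (50)] shows that $\chi$ is at most $O(\vartheta)$ times the asymmetry of $x^\#$ in $G\cap G_K$.

Finally, set

$$\Theta(x)=\min\{s\ge1\mid B(x)\preceq sB(x^*)\},\qquad\Theta^*=\sup_{x\in Q_{t_0}}\Theta(x).$$

Suppose that $x_0$ is close for a $\nu$-s.-c.b. on $Q_{t_0}$, with $\nu\ge3$. By Lemma 4(ii) and P.1, $x_0-(x-x_0)/(3\nu)\in G_K$ for all $x\in Q_{t_0}$. Hence

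$$B(x)\preceq(1+3\nu)B(x_0)\quad\text{for all }x\in Q_{t_0}.\tag{4}$$

So $\Theta(x_0)\le\Theta^*\le(1+3\nu)\Theta(x_0)$. The versions of $\Theta$ used below and in [7] therefore agree up to factors polynomial in $\vartheta$.

### 3.2. Path of analytic centers

Fix a weight $\Omega\in[1,\vartheta]$, and let

$$R=F_G+\Omega F_K,\qquad F_t(x)=\Phi(tB(x)-A(x))+R(x).$$

When $Q_t\ne\emptyset$, let $x(t)$ be the minimizer of $F_t$ and $f(t)$ its minimal value. With a strictly feasible pair $z=(t,x)$ we associate

$$u=tB(x)-A(x),\qquad M=t\beta-\alpha,\qquad y=-\Phi'(u),\qquad\mu=\mu(t,x)=y^TB(x).$$

In Sections 3–5, $|\cdot|_u$ is the local norm of $\Phi$ and $|\cdot|_x$ is that of $R$.

**Lemma 7** (cf. [7, Lemma A.1]). *One has $0<|B(x)|_u\le\mu$ and, for all $h$,*

$$\max\{|\beta h|_u,\ |y^T\beta h|\}\le\mu|h|_x/\sqrt\Omega.$$

**Proof.** If $|h|_x\le\sqrt\Omega$, then P.1 for $F_K$ gives $B(x)\pm\beta h\in K$. By P.3, $|B(x)\pm\beta h|_u\le\mu\pm y^T\beta h$. The right-hand sides are thus nonnegative, and adding the two inequalities gives $|\beta h|_u\le\mu$. Taking $h=0$ gives $|B(x)|_u\le\mu$. Finally, $B(x)\neq0$ and $\Phi''$ is nonsingular, since $H$ contains no line. □

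### 3.3. Basic updating scheme

We measure a displacement $(\delta,h)$ of the pair $z$ by

$$\|(\delta,h)\|_z^2=|Mh+\delta B(x)|_u^2+|h|_x^2+\delta^2\mu^2/\Omega.$$

For $\delta=0$ this is the local norm of $F_t$. The *speed* at $z$ is $\omega(z)=\min_h\|(-1,h)\|_z>0$. The minimum is attained at

$$h(z)=[F_t''(x)]^{-1}M^T\Phi''(u)B(x).$$

**Basic updating scheme.** Given $z=(t,x)$ with $x$ close for $F_t$:

1. (*predictor step*) Take $r=0.01/\omega(z)$ and form the forecast $(t^+,\bar x)=(t-r,\ x+rh(z))$.
2. (*corrector step*) Apply the damped Newton method to $F_{t^+}$, starting at $\bar x$, until a close point is found.

A larger $r$ may be used whenever the forecast is strictly feasible and $F_{t^+}(\bar x)-f(t^+)$ is known to be below a fixed absolute constant. As in [7], a line search for such an $r$ is not counted. Our bounds hold with or without long steps.

## 4. Main propositions

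Write $\mu_*(t)$ and $\omega_*(t)$ for the values of $\mu$ and $\omega$ at $(t,x(t))$.

*Acceptable steps.* The first proposition reduces the count of iterations to an integral of $\omega_*$.

**Proposition 8.** *Let $x$ be close for $F_t$, let $z=(t,x)$, and let $0\le r\le0.01/\omega(z)$. Then $(t-r,x+rh(z))$ is strictly feasible, and*

$$\lambda(F_{t-r},x+rh(z))\le1/12,\qquad\omega_*(t-r)\ge0.6\,\omega(z).$$

*Speed of the path.* When $B$ is constant, $f$ is convex and the speed of the path is governed by $f''$. In general $f$ need not be convex, but a large weight makes the defect small.

**Proposition 9.** *Along the path, $f'=-\mu_*$ and*

$$\omega_*^2\le-2\mu_*'+5\mu_*^2/\Omega.\tag{5}$$

*Growth of the potential.* The cost of a large weight does not grow with the accuracy. Put

$$\Theta=\Theta(x(t_0)),\qquad\Psi=\max\{0,\ F_K(x^*)-F_K(x(t_0))\},\qquad t_\eta=t^*+\eta(t_0-t^*).$$

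**Proposition 10.** *One has $\Psi\le\vartheta_K\ln\Theta$. For $0<\eta\le1$, the set $Q_{t_\eta}$ is nonempty and*

$$f(t_\eta)-f(t_0)\le\vartheta\ln(1+\Theta/\eta)+\Omega\Psi.$$

## 5. Tracing the path

### 5.1. The method

*Initial phase.* Starting at $x^\#$, use Lemma 5 to find a point close for $F_{t_0}$ with weight $1$. Then raise the weight to $\Omega$ by Lemma 6.

*Main phase.* Iterate the basic updating scheme.

### 5.2. Complexity analysis

**Theorem 11.** *Let A, B, C hold, and let $1\le\Omega\le\vartheta$ and $0<\varepsilon<1$.*

(i) *The initial phase takes $O(1)\sqrt\vartheta\ln(\vartheta\chi)$ Newton steps.*

(ii) *The main phase produces an $\varepsilon$-solution in at most*

$$O(1)\Big[\frac{\vartheta}{\sqrt\Omega}\ln(1+\Theta/\varepsilon)+\sqrt\Omega\,\Psi\Big]\tag{6}$$

*iterations. In particular, the number of iterations is at most*

- $O(1)\sqrt\vartheta\,[\ln(2/\varepsilon)+\vartheta_K\ln\Theta]$ *for $\Omega=\vartheta$;*
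- $O(1)\sqrt{\vartheta\vartheta_K}\,\ln(1+\Theta/\varepsilon)$ *for $\Omega=\vartheta/\vartheta_K$;*
- $O(1)\sqrt{\vartheta\bar L(\bar L+\vartheta_K\ln\bar\Theta)}$ *for $\Omega=\vartheta\bar L/(\bar L+\vartheta_K\ln\bar\Theta)$, where $\bar\Theta\ge\Theta^*$ is a known bound and $\bar L=\ln(1+\bar\Theta/\varepsilon)$.*

(iii) *Every iteration of the main phase takes $O(1)$ Newton steps.*

**Proof.** By Lemma 4(i), Lemma 5 applies to $F_{t_0}$ with weight $1$, with $V=\vartheta\ln(1+\chi)$ and $J=\vartheta\chi$. Lemma 6 adds $O(1)\sqrt\vartheta\ln\vartheta$ steps. This proves (i). Part (iii) follows from Proposition 8 and P.2.

We turn to (ii). Put

$$w=t_0-t^*,\qquad E=\vartheta\ln(1+2\Theta/\varepsilon)+\Omega\Psi.$$

By Propositions 9 and 10, the integral of $\mu_*$ over $[t_{\varepsilon/2},t_0]$ is at most $E$. Hence there is a point $\bar t\in[t_{\varepsilon/2},t_\varepsilon]$ with $\mu_*(\bar t)\le2E/(\varepsilon w)$. The function $\hat\mu=\mu_*+E/w$ satisfies

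$$\int_{\bar t}^{t_0}\hat\mu\le2E,\qquad\frac{\hat\mu(\bar t)}{\hat\mu(t_0)}\le1+\frac2\varepsilon.$$

Divide (5) by $\hat\mu$ and integrate. Since $\mu_*\le\hat\mu$ and $\Omega\le\vartheta$,

$$\int_{\bar t}^{t_0}\frac{\omega_*^2}{\hat\mu}\le2\ln\Big(1+\frac2\varepsilon\Big)+\frac{5E}\Omega\le\frac{7E}\Omega.$$

By the Cauchy–Schwarz inequality,

$$\int_{\bar t}^{t_0}\omega_*\le\sqrt{14}\,E/\sqrt\Omega.$$

By Proposition 8, the integral of $\omega_*$ over the interval passed in one iteration is at least $0.006$. The iterations that end above $t_\varepsilon$ pass nonoverlapping subintervals of $[\bar t,t_0]$. Their number is therefore $O(1)E/\sqrt\Omega$, which gives (6). The special cases follow from $\Psi\le\vartheta_K\ln\Theta$. □

The dependence on $\vartheta_K\ln\Theta$ reflects the geometry of the path, as the next example shows.

**Example 12.** Let $p\ge1$, $0<\delta\le1/(8k^2)$ and $\theta_i=1+i/k$ for $i=1,\dots,k$. Minimize $t$ over $x\in[0,1]^k$ subject to

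$$t\ge0,\qquad(t-\theta_i)x_i+\delta\ge0\quad(i=1,\dots,k).$$

Here $B(x)=(1,x)$ and $H=K=\mathbb R^{k+1}_+$. Take the logarithmic barrier $\Phi$, together with $F_K=-\sum\ln x_i$ and $F_G=-p\sum\ln(x_i(1-x_i))$. Then $\vartheta_K=k$ and $\vartheta\le5pk$. With $t_0=2$, $t^*=0$ and $x_i^*=\delta/2$ we have $\Theta^*=2/\delta$.

The function $F_t$ is separable, and $x_i(\theta_i)\ge1/2$, while $x_i(\theta_i-1/k)<k\delta$. In the local norm of $R$, the part $1\le t\le2$ of the path therefore has length at least

$$k\sqrt{p+\Omega}\,\ln\frac1{2k\delta}\ge\tfrac12\sqrt{\vartheta\vartheta_K/5+\Omega\vartheta_K^2}\;\ln\Theta^*.$$

So no choice of $\Omega$ gives (3) for short steps along this path.

## 6. Tracing a surface of centers in parallel

In Example 12 the coordinates shrink one after another. To let them move together, we relax the constraint involving $t$ and trace paths for many values of $t$ at once. Two values whose potentials are almost equal need no path between them. This keeps the number of paths polynomial in $L$.

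### 6.1. Surface of relaxed centers

From now on $\Omega=1$. The method works in *stages*. The input of a stage consists of a value $b\le t_0$, a point $x_0$ close for $F_b$, and an integer $\Lambda$ with

$$Z=2^\Lambda\ge4\vartheta^2.$$

Thus $\Lambda\ge6$ and $Z\ge12\vartheta$. Dividing $B$ by $\mu(b,x_0)$ and multiplying all values of $t$ by the same number, we may assume that $\mu(b,x_0)=1$.

Put $e=B(x_0)$. For $z=(x,s)\in\mathbb R^{n+1}$ define

$$g_t(z)=\Phi(tB(x)-A(x)+se)+F_b(x),\qquad g_{t,\tau}(z)=\tau s+g_t(z).$$

The function $g_t$ is a $2\vartheta$-s.-c.b. with nonsingular Hessian. Let $v(t)$ be the infimum of $s$ over its domain, and let $\phi(t,\tau)=\inf g_{t,\tau}$. The parameters always range over

$$b-Z\le t\le b,\qquad Z^{-2}\le\tau\le Z^3.$$

As $t$ increases, the domain of $g_t$ grows, while $g_t$ and $v(t)$ do not increase.

**Proposition 13.**

(i) *The function $g_{t,\tau}$ attains its minimum. For $t\le t'$,*

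$$0\le\phi(t,\tau)-\phi(t',\tau)\le4\vartheta\tau(t'-t).$$

(ii) *If $z=(x,s)$ is close for $g_{t,\tau}$, then $0\le s-v(t)\le3\vartheta/\tau$ and $|s|\le Z^3$. Moreover, in the local norm of $g_t$,*

$$|z'-z|_z\le Z^7\quad\text{for all }z'\in Q_b\times[-Z^3,Z^3].$$

(iii) *There is a number $g^0$, independent of $t$ and $\tau$, such that $|\phi(t,\tau)-\tau v(t)-g^0|\le11\vartheta\Lambda$.*

(iv) *For $\tau=Z^{-2}$, a point close for $g_{t,\tau}$ can be computed in $O(1)\sqrt\vartheta\Lambda$ Newton steps.*

(v) *If $Z\ge4\vartheta^2\Theta^*$, then $1\le b-t^*\le Z$ and $v(t^*+1/Z)\le-4\vartheta^2Z^{-2}$.*

By Lemma 6, doubling $\tau$ at fixed $t$ costs $O(1)\sqrt\vartheta$ steps. A change of $t$ costs no more if it changes the potential by little. Put

$$\Delta=\max\{1,\vartheta/\Lambda\}.$$

**Lemma 14.** *Let $z$ be close for $g_{p,\tau}$, let $t\ge p$, and suppose that $\phi(p,\tau)-\phi(t,\tau)\le2\Delta$. Starting at $z$, one can compute a point close for $g_{t,\tau}$ in $O(1)\sqrt\vartheta$ Newton steps.*

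**Proof.** Let $\bar z$ minimize $g_{t,\tau}$. The point $z$ lies in the domain of $g_t$, and by P.2

$$g_{t,\tau}(z)-\phi(t,\tau)\le g_{p,\tau}(z)-\phi(t,\tau)\le3\Delta.$$

If $\Delta=1$, the damped Newton method needs $O(1)$ steps.

Now let $\Delta=\vartheta/\Lambda$. By Proposition 13(ii), the point $z-(\bar z-z)/Z^7$ lies in the closure of the domain of $g_p$, hence in that of $g_t$. Lemma 4(i) gives

$$g_{t,\tau}'(z)^T(z-\bar z)\le2\tau Z^3+2\vartheta Z^7\le Z^8.$$

Lemma 5 now yields $O(1)\sqrt{\Delta\Lambda}=O(1)\sqrt\vartheta$ steps. □

### 6.2. The method

Let $\tau_k=2^kZ^{-2}$ for $0\le k\le5\Lambda$. A *task* consists of an interval $[p,q]$, a level $k$, and points $z_p,z_q$ close for $g_{p,\tau_k}$ and $g_{q,\tau_k}$. Every task will satisfy

$$\phi(p,\tau_k)-\phi(q,\tau_k)\le2\Delta.\tag{7}$$

*Initialization of a stage.* Create the task with interval $[b-Z,b]$ and level $0$, using Proposition 13(iv).

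*Round.* Process all current tasks simultaneously. For a task of level $k$, put $\tau=\tau_{k+1}$. Use Lemma 6 to compute points $z_p^+=(x_p^+,s_p^+)$ and $z_q^+=(x_q^+,s_q^+)$ close for $g_{p,\tau}$ and $g_{q,\tau}$. Then apply the first rule that fits.

1. If $s_p^+\le0$, record the pair $(p,x_p^+)$ and delete the task.
2. If $s_q^+>3\vartheta/\tau$, delete the task.
3. If $g_{p,\tau}(z_p^+)-g_{q,\tau}(z_q^+)\le\Delta$, move the task to level $k+1$, with the points $z_p^+,z_q^+$. Delete it if $k+1=5\Lambda$.
4. Otherwise, *split* the task. Starting at $z_p$, use Lemma 14 to compute a point close for $g_{(p+q)/2,\tau_k}$. Replace the task by the two halves of $[p,q]$, both of level $k$.

*End of a stage.* When no task is left, take the recorded pair $(p,x)$ with the smallest $p$. Starting at $x$, use Lemma 5 to compute a point close for $F_p$. This point and $b=p$ form the input of the next stage. If nothing was recorded, keep $b$ and $x_0$.

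The first stage has $b=t_0$. Its point $x_0$ comes from the initial phase of Section 5.1 with $\Omega=1$.

### 6.3. Complexity analysis

We count *successive* Newton steps, so systems solved simultaneously count once. All systems have order at most $n+1$.

**Theorem 15.** *Let A, B, C hold and let $0<\varepsilon<1$. After the initial phase, which takes $O(1)\sqrt\vartheta\ln(\vartheta\chi)$ Newton steps, the following holds.*

(i) *Start with $\Lambda=\lceil\log_2(4\vartheta^2)\rceil$ and double $\Lambda$ after each stage. Then an $\varepsilon$-solution is found in $O(1)\sqrt\vartheta\,L$ successive Newton steps, where $L=\ln(\vartheta\Theta^*/\varepsilon)$. At most $O(1)L^4$ systems are solved at a time.*

(ii) *If a bound $\bar\Theta\ge\Theta^*$ is known, use $\Lambda=\lceil\log_2(4\vartheta^2\bar\Theta)\rceil$ in all stages. Then an $\varepsilon$-solution is found in $O(1)\sqrt\vartheta\,(\Lambda+\ln(1/\varepsilon))$ successive Newton steps. At most $O(1)\Lambda^4$ systems are solved at a time.*

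**Proof.** We analyze one stage.

*The stage is well defined.* The first task satisfies (7) by Proposition 13(i). By P.2, the value of $g_{t,\tau}$ at a close point exceeds $\phi(t,\tau)$ by less than $0.001$, so rule 3 preserves (7). Rule 4 preserves it because $\phi$ is monotone in $t$. A recorded pair is strictly feasible, since $s_p^+\le0$ and $e\in K$.

*Duration.* Each round takes $O(1)\sqrt\vartheta$ successive steps, by Lemmas 6 and 14. A task that is split satisfies

$$\phi(p,\tau_{k+1})-\phi(q,\tau_{k+1})\ge\Delta/2\ge1/2.\tag{8}$$

By Proposition 13(i), its length is at least $1/(8\vartheta Z^3)\ge Z^{-4}$. The length is therefore $2^{-j}Z$ with $0\le j\le5\Lambda$. In each round, every task is deleted, raised by one level, or halved. Hence there are at most $10\Lambda+1$ rounds.

For the final centering, let $z=(x,s)$ be the point that produced the chosen pair $(p,x)$, and let $x'\in Q_p\subset Q_b$. Apply Proposition 13(ii) with $z'=(x',s)$. It shows that $(x-(x'-x)/Z^7,\ s)$ lies in the closure of the domain of $g_p$. As $s\le0$, we get $x-(x'-x)/Z^7\in\operatorname{cl}Q_p$. So $x$ has asymmetry at most $Z^7$ in $Q_p$, and by Lemmas 4(i) and 5 the centering takes $O(1)\sqrt\vartheta\Lambda$ steps.

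Altogether, a stage takes $O(1)\sqrt\vartheta\Lambda$ successive steps.

*Number of tasks.* Fix $j$ and $k$, and put $\tau=\tau_{k+1}$. Let $[p_1,q_1],\dots,[p_N,q_N]$, listed from left to right, be the intervals of length $2^{-j}Z$ that are split at level $k$. They do not overlap. Rules 1 and 2 did not apply to them, so Proposition 13(ii) gives

$$\tau v(p_i)>-3\vartheta,\qquad\tau v(q_i)\le3\vartheta.$$

If $N\ge3$, sum (8) over $i=2,\dots,N-1$ and use Proposition 13(iii):

$$(N-2)\Delta/2\le\phi(q_1,\tau)-\phi(p_N,\tau)\le6\vartheta+22\vartheta\Lambda\le23\vartheta\Lambda.$$

Since $\Delta\ge\vartheta/\Lambda$, we obtain $N\le2+46\Lambda^2$. There are $O(1)\Lambda^2$ pairs $(j,k)$, so a stage has $O(1)\Lambda^4$ splits. Each split adds one task. Thus no round has more than $O(1)\Lambda^4$ tasks.

*Progress.* Suppose that $Z\ge4\vartheta^2\Theta^*$, and let $\hat t=t^*+1/Z$. By Proposition 13(v), $\hat t\in[b-Z,b]$. Follow, round by round, a task whose interval $[p,q]$ contains $\hat t$. Then

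$$v(q)\le v(\hat t)\le-4\vartheta^2Z^{-2},$$

so rule 2 never applies to it, by Proposition 13(ii).

The task cannot be deleted by rule 3 either. Otherwise $\tau=Z^3$ and $\phi(p,\tau)-\phi(q,\tau)\le2\Delta\le2\vartheta$. Parts (ii) and (iii) of Proposition 13 would then give

$$\tau s_p^+\le\tau v(q)+2\Delta+22\vartheta\Lambda+3\vartheta\le-4\vartheta^2Z+23\vartheta\Lambda<0,$$

and rule 1 would have applied first. Hence the task ends by rule 1, and some $p\le\hat t$ is recorded. Since $b-t^*\ge1$, the stage divides the error $b-t^*$ by at least $Z$.

*Conclusion.* In case (ii), $\lceil\Lambda^{-1}\log_2(1/\varepsilon)\rceil$ stages suffice. In case (i), $b$ never increases, and the first stage with $Z\ge4\vartheta^2\Theta^*/\varepsilon$ yields an $\varepsilon$-solution. That stage has $\Lambda\le O(1)L$, and the values of $\Lambda$ up to it form a geometric progression. □

**Remark 16.** In case (ii), parallelism is needed only for the first $\vartheta_K$ stages. They reach accuracy $Z^{-\vartheta_K}$. For smaller $\varepsilon$ we have $\ln(1/\varepsilon)\ge\vartheta_K\ln\Theta^*$, so Theorem 11 with $\Omega=\vartheta$ already gives $O(1)\sqrt\vartheta\ln(1/\varepsilon)$ steps. Run the two methods side by side and stop the second after $\vartheta_K$ stages. The bound on successive steps is preserved. After the initial phase, the total number of Newton systems is $O(1)\sqrt\vartheta\,[\ln(2/\varepsilon)+\vartheta_K\Lambda^5]$.

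## Appendix

**Proof of Proposition 8.** We start with a stability property of the norm $\|\cdot\|_z$. Write $\lambda(z)=\lambda(F_t,x)$ for $z=(t,x)$.

**Lemma A.1.** *Let $z$ be strictly feasible, let $d=(\delta,h)$, and let $\rho=\|d\|_z\le0.1$. Then $z^+=z+d$ is strictly feasible, and*

$$\|\cdot\|_{z^+}\ge(1-4\rho)\|\cdot\|_z,\qquad\lambda(z^+)\le\frac{\lambda(z)+4\rho}{1-4\rho}.$$

*Proof.* A superscript $+$ marks quantities taken at $z^+$, and $B=B(x)$. For $d'=(\delta',h')$, Lemma 7 and the Cauchy–Schwarz inequality give

$$|\delta\beta h'+\delta'\beta h|_u\le\frac{\mu}{\sqrt\Omega}\big(|\delta||h'|_x+|\delta'||h|_x\big)\le\rho\|d'\|_z.\tag{A.1}$$

Taking $d'=d$ gives $|\delta\beta h|_u\le\rho^2/2$. Since $u^+-u=Mh+\delta B+\delta\beta h$, we have $|u^+-u|_u\le1.05\rho$. Also $|h|_x\le\rho$.

By P.1, $z^+$ is strictly feasible, and the local norms of $\Phi$ and $R$ decrease at most by the factor $1-1.05\rho$. The gradients of $\Phi$ and $R$ change by at most $1.2\rho$ in the dual norms at $u$ and $x$.

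Lemma 7 gives $|B^+|_u\le1.1\mu$. Hence

$$|\mu^+-\mu|=|(y^+-y)^TB^++y^T\beta h|\le2.4\rho\mu.$$

The vectors $M^+h'+\delta'B^+$ and $Mh'+\delta'B$ differ by the vector estimated in (A.1). Therefore

$$\|d'\|_{z^+}\ge(1-2.4\rho)(1-\rho)\|d'\|_z\ge(1-4\rho)\|d'\|_z.$$

Finally,

$$\big(F_{t^+}'(x^+)-F_t'(x)\big)^Th'=-(y^+-y)^TM^+h'-\delta y^T\beta h'+(R'(x^+)-R'(x))^Th'.$$

Let $\|(0,h')\|_z=1$. By (A.1), $|M^+h'|_u\le1.1$. The three terms are thus at most $1.32\rho$, $\rho$ and $1.2\rho$ in absolute value, where the second bound comes from Lemma 7. Their sum is at most $4\rho$, and the bound on $\lambda(z^+)$ follows. □

The forecast $z'$ is at distance $r\omega(z)\le0.01$ from $z$. By Lemma A.1 it is strictly feasible, with $\lambda(z')\le0.08/0.96=1/12$ and $\omega(z')\ge0.96\,\omega(z)$. By P.2, the pair $(t-r,x(t-r))$ is within distance $1/11$ of $z'$ in the norm $\|\cdot\|_{z'}$. A second application of the lemma gives

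$$\omega_*(t-r)\ge(7/11)\,\omega(z')\ge0.6\,\omega(z).\qquad\square$$

**Proof of Proposition 9.** The path satisfies $R'(x)=M^Ty$ and is $C^2$ by the implicit function theorem. Let a dot denote $d/dt$. Since $x(t)$ minimizes $F_t$, we have $\dot f=\Phi'(u)^TB=-\mu_*$.

Differentiating the equation of the path gives

$$R''(x)\dot x=\beta^Ty+M^T\dot y,\qquad\dot y=-\Phi''(u)\dot u,\qquad\dot u=B+M\dot x.$$

Multiply the first relation by $\dot x$, and use $\dot\mu_*=\dot y^TB+y^T\beta\dot x$. This yields the identity

$$\sigma^2:=|\dot u|_u^2+|\dot x|_x^2=y^T\beta\dot x-\dot y^TB=-\dot\mu_*+2y^T\beta\dot x.$$

By Lemma 7,

$$2y^T\beta\dot x\le2\mu_*\sigma/\sqrt\Omega\le\sigma^2/2+2\mu_*^2/\Omega.$$

Hence $\sigma^2\le-2\dot\mu_*+4\mu_*^2/\Omega$. It remains to note that $\omega_*^2\le\|(-1,-\dot x)\|_z^2=\sigma^2+\mu_*^2/\Omega$. □

**Proof of Proposition 10.** Let $x^0=x(t_0)$. For $s>\Theta$, the point $x'=(sx^*-x^0)/(s-1)$ lies in $G_K$, and $x^*=(1-1/s)x'+x^0/s$. By P.3, $F_K(x^*)\le F_K(x^0)+\vartheta_K\ln s$. Letting $s\to\Theta$ gives the bound on $\Psi$.

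Now put

$$\xi=\frac{\eta}{\eta+\Theta},\qquad x=(1-\xi)x^*+\xi x^0,$$

and let $u^*=t^*B(x^*)-A(x^*)$ and $u^0=t_0B(x^0)-A(x^0)$. Since $(1-\xi)\eta=\xi\Theta$,

$$t_\eta B(x)-A(x)=(1-\xi)u^*+\xi u^0+\xi(t_0-t^*)\big[\Theta B(x^*)-(1-\eta)B(x^0)\big].$$

The vector in brackets lies in $K$, so $x\in Q_{t_\eta}$. By P.3, the $\Phi$-term and the $F_G$-term of $F_{t_\eta}(x)$ together exceed those of $F_{t_0}(x^0)$ by at most $(\vartheta_H+\vartheta_G)\ln(1/\xi)$. By convexity, $F_K(x)\le F_K(x^0)+\Psi$. Adding these bounds completes the proof. □

**Proof of Proposition 13.** Let $u_0,M_0,y_0$ be the quantities of Section 3.2 at $(b,x_0)$. Then $y_0$ is nonnegative on $K$, and $y_0^Te=1$. Let $x\in\operatorname{cl}Q_b$. Lemma 4(ii) and the argument for (4), applied to $F_b$, give

$$|M_0(x-x_0)|_{u_0}\le|x-x_0|_{F_b,x_0}\le3\vartheta,\qquad B(x)\preceq4\vartheta e.\tag{A.2}$$

The vector $u=tB(x)-A(x)+se$ satisfies

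$$u-u_0=M_0(x-x_0)-(b-t)B(x)+se.\tag{A.3}$$

If $u\in H$, then $y_0^T(u_0-u)\le\vartheta$ by P.3. By (A.2) and (A.3), for any $t\le b$,

$$u\in H\quad\Longrightarrow\quad(b-t)\,y_0^TB(x)-s\le\vartheta+3\vartheta^{3/2}\le4\vartheta^2.\tag{A.4}$$

Consider the reference point $z^t=(x_0,b-t)$. At this point $u=u_0$, so $g_t(z^t)=\Phi(u_0)+F_b(x_0)$. Call this value $g^0$. From (A.4) and the reference point we get $-Z\le v(t)\le Z$.

By P.3, $|e|_{u_0}\le1$ and $|B(x)|_{u_0}\le y_0^TB(x)\le4\vartheta$. Thus, for $z=(x,s)$ in the domain of $g_t$, (A.2), (A.3) and Lemma 4(i) give

$$|z-z^t|_{z^t}\le6\vartheta+4\vartheta Z+|s|\le Z^2+|s|,\qquad g_t(z)\ge g^0-2\vartheta\ln(1+Z^2+|s|).\tag{A.5}$$

(i) By (A.5) and $s\ge-Z$, the level sets of $g_{t,\tau}$ are bounded, so the minimum is attained. For $\delta=t'-t\ge0$, (A.2) and P.3 give

$$g_{t'}(x,s)\le g_t(x,s),\qquad g_t(x,s+4\vartheta\delta)\le g_{t'}(x,s).$$

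Both inequalities of (i) follow.

(ii) Lemma 4(ii), with $\nu=2\vartheta$, gives $\tau(s-v(t))\le3\vartheta$. Hence $|s|\le Z+3\vartheta Z^2\le Z^3$.

Let $x'\in Q_b$. By (A.2), the points $z_1=(x',Z^3)$ and $z_2=(x',3Z^3)$ lie in the domain of $g_t$. By Lemma 4(ii), each is within distance $6\vartheta+8\tau Z^3\le9Z^6$ of $z$. A point $z'=(x',s')$ with $|s'|\le Z^3$ equals $(1+\theta)z_1-\theta z_2$ for some $\theta\in[0,1]$. Therefore $|z'-z|_z\le27Z^6\le Z^7$.

(iii) Let $\bar z=(\bar x,\bar s)$ minimize $g_{t,\tau}$. Part (ii) with $z'=z^t$ and Lemma 4(i) give an upper bound on $g_t(\bar z)-g^0$, and (A.5) gives a lower bound. Together,

$$|g_t(\bar z)-g^0|\le2\vartheta\ln(1+Z^7)\le10\vartheta\Lambda.$$

Since $0\le\tau(\bar s-v(t))\le3\vartheta$, the claim follows.

(iv) Let $\tau=Z^{-2}$ and start at $z^t$. By (iii) and (A.5),

$$g_{t,\tau}(z^t)-\phi(t,\tau)\le1+11\vartheta\Lambda,\qquad g_{t,\tau}'(z^t)^T(z^t-\bar z)\le2Z+\sqrt{2\vartheta}\,(Z^2+Z^3)\le Z^4.$$

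Now apply Lemma 5.

(v) Since $|e|_{u_0}\le1$, P.1 gives $u_0-e\in H$. So $(b-1,x_0)$ is feasible, and $b-t^*\ge1$.

Next, $x^*\in\operatorname{cl}Q_b$ and $e\preceq\Theta^*B(x^*)$. Applying (A.4) with $(t,x,s)=(t^*,x^*,0)$ gives $b-t^*\le4\vartheta^2\Theta^*\le Z$.

Finally,

$$(t^*+1/Z)B(x^*)-A(x^*)-\frac{e}{Z\Theta^*}\in H.$$

Thus $(x^*,-1/(Z\Theta^*))$ lies in the closure of the domain of $g_{t^*+1/Z}$. Hence $v(t^*+1/Z)\le-1/(Z\Theta^*)\le-4\vartheta^2Z^{-2}$. □

## References

[1] S. Boyd and L. El Ghaoui, Method of centers for minimizing generalized eigenvalues, *Linear Algebra and its Applications* 188–189 (1993) 63–111.

[2] J.-P. Crouzeix, J.A. Ferland and S. Schaible, An algorithm for generalized fractional programs, *Journal of Optimization Theory and Applications* 47 (1985) 35–49.

[3] P. Dvurechensky and Yu. Nesterov, Improved global performance guarantees of second-order methods in convex minimization, arXiv:2408.11022 (2024).

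[4] R.W. Freund and F. Jarre, An interior-point method for fractional programs with convex constraints, *Mathematical Programming* 67 (1994) 407–440.

[5] R.W. Freund and F. Jarre, An interior-point method for multifractional programs with convex constraints, *Journal of Optimization Theory and Applications* 85 (1995) 125–161.

[6] A. Nemirovski, On polynomiality of the method of analytic centers for fractional problems, *Mathematical Programming* 73 (1996) 175–198.

[7] A. Nemirovski, The long-step method of analytic centers for fractional problems, *Mathematical Programming* 77 (1997) 191–224.

[8] Yu. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, 2004).

[9] Yu. Nesterov and M.J. Todd, On the Riemannian geometry defined by self-concordant barriers and interior-point methods, *Foundations of Computational Mathematics* 2 (2002) 333–361.

[10] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

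[11] Yu. Nesterov and A. Nemirovskii, An interior-point method for generalized linear-fractional programming, *Mathematical Programming* 69 (1995) 177–204.

[12] Yu. Nesterov and A. Nemirovski, Primal central paths and Riemannian distances for convex sets, *Foundations of Computational Mathematics* 8 (2008) 533–560.

[13] A. Nishioka, M. Toyoda, M. Tanaka and Y. Kanno, On a minimization problem of the maximum generalized eigenvalue: properties and algorithms, arXiv:2312.01603 (2023).

[14] J. Renegar, A polynomial-time algorithm, based on Newton's method, for linear programming, *Mathematical Programming* 40 (1988) 59–93.

[15] Y. Ye, On the von Neumann economic growth problem, *Mathematics of Operations Research* 20 (1995) 617–633.
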